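\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\tX}{\widetilde X}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\argmin}{arg\,min}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newtheorem{remark}{Remark}

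\title{Optimal Mixture Regression under Arbitrary Errors\\ via a Corrected Log-Truncated EM Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The log-truncated generalized EM (GEM) algorithm of Zhang and Hao is intended for mixture regression with heavy-tailed errors. Its convergence theorem, however, requires light-tailed errors drawn from the working density, and it takes contraction of the EM map as a hypothesis. We remove both restrictions. For well-separated components we prove that the unmodified algorithm contracts under errors with any polynomial tail, down to the labelled-data rate plus an explicit bias. The bias is real: the algorithm is inconsistent under Cauchy errors. We then add a least-squares correction based on the conditional characteristic function. For log-concave sub-Gaussian designs and any distinct slopes, the correction converges locally in $O(\log\log n)$ steps and attains the rate $\sqrt{\{p+\log(1/\delta)\}/n}$. The component errors may have different unknown laws, with no moments, symmetry or density, and a small fraction of the responses may be adversarial. For separated components we determine how the error depends on the mixing weights and the distances between slopes, and we prove a matching minimax lower bound. We also remove the factor $\log n$ from the original theorem under its own hypotheses.
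\end{abstract}

\medskip
\noindent\textbf{MSC2020 subject classifications:} Primary 62J05, 62F35; secondary 62H30, 62C20.

\section{Introduction}\label{sec:intro}

In a mixture of $m$ linear regressions, each response is generated by one of $m$ slope vectors in $\R^p$, and the label is not observed. To protect the EM algorithm against large residuals, \citet{ZH} integrate a logarithmic score in the style of \citet{Catoni} into an error density and maximize the resulting likelihood by a constrained GEM algorithm. Their main result (Theorem~4.4 there) is that, with probability $1-\delta$,
\begin{equation}\label{eq:old}
\|\theta^t-\theta^\star\|\le \kappa^t\|\theta^0-\theta^\star\|
+\frac{C}{1-\kappa}\sqrt{\frac{d_\theta\log(Cn)+\log(1/\delta)}{n}}+\frac{a_n}{1-\kappa},
\end{equation}
where $d_\theta=m(p+2)-1$ and $a_n$ is a numerical error. The factor $\kappa<1$ comes from curvature and stability conditions that are assumed on a ball around $\theta^\star$. The errors must follow the working density, which has all exponential moments. Thus \eqref{eq:old} does not apply to the heavy-tailed data for which the method was designed.

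Two bodies of work bear on this gap. The first gives finite-sample guarantees for Gaussian errors. \citet{BWY} and \citet{KHC} treat two symmetric components. For general $m$, the closest result is that of \citet{KC}. With a Gaussian design, a known error variance $\sigma^2$, balanced weights, separation of order $m\sigma$ and fresh data in every iteration, they show that well-initialized EM has error $\sigma m\sqrt{p/n}$, all up to logarithmic factors. \citet{CQW} recently learned the joint law in polynomial time, again for Gaussian designs and errors. The agnostic analysis of \citet{GM} drops the generative model, and its target is a minimizer of a population loss.

The second body of work leaves the error law unspecified. \citet{HY}, \citet{KL} and \citet{Ma} prove identifiability. \citet{Ma} also prove asymptotic normality of a kernel EM estimator in fixed dimension. They assume a smooth, compactly supported error density that is common to the components up to scale, and they assume that the algorithm converges. We know of no earlier finite-sample bound at the parametric rate for arbitrary component error laws.

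Our approach is to use the log-truncated likelihood to reach the noise level, and then to change to an estimating equation that is exact for every error law. Suppose that each error lies in $[-\sigma,\sigma]$ with probability at least $3/4$ and that the mixing weights satisfy $\pi_k^\star\ge\pi_0$. For separated components, the resulting estimator of the $k$th slope satisfies
\begin{equation}\label{eq:new}
\|\widehat b_k-b_k^\star\|\le C\sigma\,\frac{\sqrt{V_k}}{\pi_k^\star}\sqrt{\frac{p+\log\{e/(\pi_0\delta)\}}{n}},
\qquad
V_k=\pi_k^\star+\sum_{l\ne k}\frac{\sigma\pi_l^\star}{\|b_l^\star-b_k^\star\|},
\end{equation}
where $C$ depends only on the sub-Gaussian constant of the design.

\paragraph{Interpretation.}
The quantity $V_k$ measures how much of the sample can lie within $\sigma$ of the $k$th hyperplane. When $V_k\asymp\pi_k^\star$, \eqref{eq:new} is the rate of least squares with known labels and Gaussian errors. For $m$ balanced components at mutual distances of order $\Delta$, and $p\ge\log(m/\delta)$, the rate is $\sigma\sqrt{mp/n}\,\sqrt{1+m\sigma/\Delta}$. Our lower bound shows that the second factor cannot be removed.

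The paper makes three contributions.
\begin{enumerate}
\item \textbf{Theory for the unmodified algorithm.} Theorem~\ref{thm:nolog} deletes $\log(Cn)$ from \eqref{eq:old} with no new hypothesis. Theorem~\ref{thm:gem} proves contraction from an explicit basin, without sample splitting, for errors that may have no mean. Its bound contains a bias term, and Proposition~\ref{prop:bias} shows that for Cauchy errors this term has the right order in the separation, up to logarithms.
\item \textbf{A corrected algorithm for arbitrary errors.} Theorem~\ref{thm:main}, our main result, replaces \eqref{eq:old} by a logarithm-free bound that assumes neither contraction nor a model for the errors. It covers every positive separation and allows corrupted responses. For Gaussian designs and fixed $m$, no starting value has to be supplied (Corollary~\ref{cor:global}).
\item \textbf{Optimality.} Theorem~\ref{thm:lower} matches \eqref{eq:new} at each separated configuration of slopes and weights.
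\end{enumerate}

Several ingredients have a history. Fitting switching regressions through a transform of the response goes back to \citet{QR}. The identity \eqref{eq:cf} below is the one used for identification by \citet{KL}. Characteristic functions are applied to other heavy-tailed mixtures by \citet{BNV} and \citet{KKLZ}. The split into clearly and ambiguously labelled observations follows \citet{BWY} and \citet{KC}. The uniform bounds over small subsets of the design are of the type used by \citet{BJK}.

\paragraph{Organization.}
Section~\ref{sec:model} gives the model and the moment identity. Section~\ref{sec:alg} recalls the GEM updates, states their inconsistency and defines the correction. Section~\ref{sec:theory} contains the convergence theorems and the lower bound, and Section~\ref{sec:concl} discusses limitations. All proofs are in the appendices.

\section{The model and its conditional characteristic function}\label{sec:model}

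\subsection{The model and the working likelihood}

We observe $n$ independent copies $(X_j,Y_j)$ of $(X,Y)$, where
\[
Y=X^\top b^\star_Z+\epsilon,\qquad \PP(Z=k)=\pi_k^\star,\qquad k=1,\dots,m,\quad m\ge2 .
\]
The law of $\epsilon$ given $Z=k$ may depend on $k$. Norms are Euclidean or operator norms. A random vector $X$ is called $K$-sub-Gaussian if $\E\exp\{(u^\top X)^2/K^2\}\le2$ for all unit vectors $u$.

\begin{assumption}\label{ass:A}
The design $X$ is independent of $(Z,\epsilon)$, is $K$-sub-Gaussian, and has mean zero and identity covariance. The slopes are distinct. For known $\pi_0,\sigma>0$ and all $k$, we have $\pi_k^\star\ge\pi_0$ and $\PP(|\epsilon|\le\sigma\mid Z=k)\ge3/4$.
\end{assumption}

Every collection of error laws satisfies the last condition for some $\sigma$. Note that $\pi_0\le1/m\le1/2$. We write
\[
\Delta_{kl}=\|b_k^\star-b_l^\star\|,\qquad \Delta=\min_{k\ne l}\Delta_{kl},\qquad r(b)=\max_k\|b_k-b_k^\star\|,
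\]
\[
L_\delta=\log\frac{e}{\pi_0\delta},\qquad L_1=\log\frac e{\pi_0},\qquad \eta=\sqrt{\frac{p+L_\delta}{n}} .
\]

Fix $\beta\in(1,2]$. The working density of \citet{ZH} is $f(y;\alpha)\propto\alpha^{-1}\exp\{-A(|y|/\alpha)\}$, where
\[
A(z)=\int_0^z\psi(u)\,du,\qquad \psi(u)=\sign(u)\log(1+|u|+|u|^\beta/\beta).
\]
For $u\ge0$ we have $u^\beta\le u+u^2$ and $\psi'(u)=(1+u^{\beta-1})/(1+u+u^\beta/\beta)$. Hence
\begin{equation}\label{eq:psi}
\log(1+u)\le\psi(u)\le2\log(1+u),\qquad \frac1{1+u}\le\psi'(u)\le2,\qquad u\psi'(u)\le2 .
\end{equation}

\subsection{A moment identity for all error laws}

Let $\varphi_k(\omega)=\E(e^{\ii\omega\epsilon}\mid Z=k)$ and $a_k(\omega)=\pi_k^\star\varphi_k(\omega)$. By independence,
\begin{equation}\label{eq:cf}
\E(e^{\ii\omega Y}\mid X)=\sum_{l=1}^m a_l(\omega)\,e^{\ii\omega X^\top b_l^\star}.
\end{equation}
At a fixed frequency this is a parametric regression with a bounded response, in which the error laws appear only through $m$ complex numbers. We use the $N=\lceil1/\pi_0\rceil$ frequencies
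\[
\mathcal W=\Bigl\{\frac1{4\sigma}\Bigl(1+\frac{s}{N-1}\Bigr):\ s=0,\dots,N-1\Bigr\}.
\]
They are low enough that no component disappears:
\begin{equation}\label{eq:phi}
\re\varphi_k(\omega)\ge\tfrac34\cos\tfrac12-\tfrac14\ge\tfrac25,\qquad\omega\in\mathcal W .
\end{equation}

Put $\tX=(1,X^\top)^\top$ and $H(v)=\E(\tX\tX^\top e^{\ii v^\top X})$. Let $G(\omega)$ be the Hermitian matrix with blocks $G_{kl}(\omega)=H(\omega(b_l^\star-b_k^\star))$, and set
\[
\lambda=\min_{\omega\in\mathcal W}\lambda_{\min}\{G(\omega)\}\in[0,1].
\]
This number does not involve the error laws. The next lemma, proved in Appendix~\ref{app:design}, shows that it is positive at every separation.

\begin{lemma}\label{lem:design}
Let Assumption~\ref{ass:A} hold. If $X$ has a density, then $\lambda>0$. If the density is log-concave, then $\|H(v)\|\le C/\|v\|$ for an absolute constant $C$, and $\lambda$ is at least a positive number that depends only on $m$ and a lower bound for $\Delta/\sigma$.
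\end{lemma}

\section{Corrected GEM algorithm}\label{sec:alg}

\subsection{Likelihood updates}

The algorithm of \citet{ZH} works on the set $\Omega$ of parameters $\theta$ with $\pi_k\ge\pi_0$, $\sum_k\pi_k=1$, $\|b_k\|\le B$ and $\alpha_{\min}\le\alpha_k\le\alpha_{\max}$. Its E-step and regression step are
\begin{gather}
w_{kj}^{(t)}=w_k(X_j,Y_j;\theta^{(t)}),\qquad
w_k(X,Y;\theta)=\frac{\pi_kf(Y-X^\top b_k;\alpha_k)}{\sum_l\pi_lf(Y-X^\top b_l;\alpha_l)},\label{eq:E}\\
b_k^{(t+1)}\in\argmin_{\|b\|\le B}\sum_{j=1}^nw_{kj}^{(t)}A\bigl(|Y_j-X_j^\top b|/\alpha_k^{(t)}\bigr).\label{eq:M}
\end{gather}
The new weights maximize $\sum_{k,j}w_{kj}^{(t)}\log\pi_k$ under the constraints. The new scale $\alpha_k^{(t+1)}$ is the root of the decreasing function
\begin{equation}\label{eq:scale}
\alpha\mapsto\sum_{j=1}^nw_{kj}^{(t)}\Bigl\{\frac{y_j}{\alpha}\psi\Bigl(\frac{y_j}\alpha\Bigr)-1\Bigr\},\qquad y_j=Y_j-X_j^\top b_k^{(t+1)},
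\end{equation}
clipped to $[\alpha_{\min},\alpha_{\max}]$. We call one round of these updates a GEM step.

\subsection{Robustness scope of the likelihood updates}

It is known that a misspecified mixture likelihood can be inconsistent \citep{KL,Ma}. The logarithmic score does not prevent this, even for symmetric errors.

\begin{proposition}[Inconsistency under Cauchy errors]\label{prop:bias}
Let $p=1$, $m=2$, $X\sim N(0,1)$, $b_1^\star=-b_2^\star=\Delta/2$ and $\pi_1^\star=1/2$. Let $\epsilon$ be standard Cauchy, with $X,Z,\epsilon$ independent. Fix $\beta,\pi_0,\alpha_{\min},\alpha_{\max}$. There are $c,\Delta_0>0$ such that the following holds when $B\ge\Delta\ge\Delta_0$. Almost surely, for all large $n$, every sequence of GEM steps started in $\Omega$ satisfies
\[
\max\{r(b^{(t-1)}),r(b^{(t)}),r(b^{(t+1)})\}\ge c\,\frac{\log\Delta}{\Delta}\qquad\text{for all }t\ge1 .
\]
\end{proposition}

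The proof is in Appendix~\ref{app:bias}. A bound that tends to zero under heavy tails therefore requires a change in the algorithm.

\subsection{The correction step}

Given slopes $b=(b_1,\dots,b_m)$, we linearize \eqref{eq:cf} at $b$. For each $\omega\in\mathcal W$, let $(\widehat a_l(\omega),\widehat c_l(\omega))_{l\le m}$ solve the linear least-squares problem
\begin{equation}\label{eq:LS}
\min_{a_l\in\mathbb C,\ c_l\in\mathbb C^p}\ \sum_{j=1}^n\Bigl|e^{\ii\omega Y_j}-\sum_{l=1}^m(a_l+X_j^\top c_l)e^{\ii\omega X_j^\top b_l}\Bigr|^2 .
\end{equation}
The coefficient $\widehat c_k(\omega)$ estimates $\ii\omega a_k(\omega)(b_k^\star-b_k)$. This suggests the Gauss--Newton type update
\begin{equation}\label{eq:update}
b_k^+=b_k+\frac1N\sum_{\omega\in\mathcal W}\im\frac{\widehat c_k(\omega)}{\omega\,\widehat a_k(\omega)} .
\end{equation}
One frequency would suffice for consistency. Averaging over $\mathcal W$ concentrates the implied score near the $k$th hyperplane, as responsibilities do in EM, and this produces the factor $V_k$ in \eqref{eq:new}.

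\begin{algorithm}[h]
\caption{Corrected log-truncated GEM.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE The data, $m$, $\pi_0$, $\sigma$, a start in $\Omega$, and integers $T_1,T_2\ge0$.
\STATE \textbf{Likelihood stage:} perform $T_1$ GEM steps.
\STATE \textbf{Correction stage:} apply \eqref{eq:LS}--\eqref{eq:update} to the slopes $T_2$ times, on the same data.
\STATE \textbf{Output:} the final slopes $\widehat b_1,\dots,\widehat b_m$.
\end{algorithmic}
\end{algorithm}

\section{Convergence theory for the corrected GEM algorithm}\label{sec:theory}

We begin in the setting of \eqref{eq:old}. Write $\theta\in\R^{d_\theta}$ for the vector of the first $m-1$ weights, the slopes and the scales. Let $\mathbb B\subset\Omega$ be a closed ball centered at $\theta^\star$, and put
\[
\bar Q(\theta'\mid\theta)=\E\sum_kw_k(X,Y;\theta)\log\{\pi_k'f(Y-X^\top b_k';\alpha_k')\}.
\]
Let $\bar Q_n$ be the sample version, and let $M(\theta)$ and $M_n(\theta)$ maximize $\bar Q(\cdot\mid\theta)$ and $\bar Q_n(\cdot\mid\theta)$ over $\mathbb B$.

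\begin{theorem}[A logarithm-free rate under the original hypotheses]\label{thm:nolog}
Suppose that $X$ is $K$-sub-Gaussian, that the error in component $k$ has density $f(\cdot;\alpha_k^\star)$, and that $-\nabla^2_{\theta'}\bar Q\succeq\lambda_0I$ on $\mathbb B\times\mathbb B$ for some $\lambda_0>0$. There is $C$, depending only on $(m,\beta,\pi_0,\alpha_{\min},\alpha_{\max},B,\lambda_0,K)$, such that if $n\ge C\{d_\theta+\log(1/\delta)\}$, then with probability at least $1-\delta$,
\[
\sup_{\theta\in\mathbb B}\|M_n(\theta)-M(\theta)\|\le C\sqrt{\frac{d_\theta+\log(1/\delta)}n}.
\]
\end{theorem}

\citet{ZH} obtain \eqref{eq:old} by inserting a bound on this supremum into their Theorem~4.3. So \eqref{eq:old} holds without $\log(Cn)$ under their hypotheses. The next result dispenses with the curvature and stability assumptions and with the light tails.

\begin{theorem}[The unmodified algorithm under heavy tails]\label{thm:gem}
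Let Assumption~\ref{ass:A} hold with $X$ log-concave and $\|b_k^\star\|\le B$ for all $k$. Suppose that $\sigma/\rho\le\alpha_{\min}\le\alpha_{\max}\le\rho\sigma$ and that, for some $\nu\in(0,1]$,
\[
\PP(|\epsilon|>u\sigma\mid Z=k)\le u^{-\nu}\qquad\text{for all }u\ge1\text{ and all }k .
\]
There are $c_*,C>0$, depending only on $(K,\rho,\nu)$, with the following property. If $0<c\le c_*$ and
\begin{equation}\label{eq:gemcond}
\Bigl(\frac\sigma\Delta\Bigr)^\nu\le\frac{c\pi_0}{L_1^3},\qquad n\ge\frac{L_1^3(p+L_\delta^4)}{c\pi_0^2},
\end{equation}
then with probability at least $1-\delta$, every sequence of GEM steps with $r(b^{(0)})\le c\pi_0\Delta/L_1^3$ satisfies
\begin{equation}\label{eq:gembound}
r(b^{(t)})\le2^{-t}r(b^{(0)})+\frac{C\sigma\eta}{\sqrt{\pi_0}}+\frac{C\sigma}{\pi_0}\Bigl(\frac\sigma\Delta\Bigr)^\nu\log^3\frac\Delta\sigma,\qquad t\ge0 .
\end{equation}
The conclusion remains true if the weights and scales are chosen arbitrarily in $\Omega$ at each step.
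\end{theorem}

The constants do not depend on $m$, $p$ or $B$. For $\nu=1$ and fixed $\pi_0$, Proposition~\ref{prop:bias} matches the last term up to a factor $\log^2(\Delta/\sigma)$.

We now state the main result, in which that term is absent. We also allow an adversary who has seen the sample to overwrite at most $n_{\rm o}$ of the responses. Put
\[
\chi=\frac{n_{\rm o}}n\sqrt{\log\frac{en}{n_{\rm o}}},\qquad\text{with }\chi=0\text{ if }n_{\rm o}=0 .
\]

\begin{theorem}[A non-asymptotic rate for arbitrary errors]\label{thm:main}
Let Assumption~\ref{ass:A} hold and let $\delta\in(0,1)$. Let $b^0,b^1,\dots$ be the iterates of \eqref{eq:update}. There are $C_0,C,c_1>0$, depending only on $K$, for which the following statements hold.
\begin{enumerate}
\item[(a)] \emph{Any separation.} Let $X$ have a density and put $\Lambda=C_0\sqrt m/(\lambda\pi_0)$. Suppose that $\eta+\chi\le1/(8\Lambda^2)$. With probability at least $1-\delta$, for all starts with $r(b^0)\le\sigma/(4\Lambda)$ and all $t\ge0$, the iterates are well defined and
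\[
r(b^t)\le\sigma\max\Bigl\{\frac{2^{-2^t}}{2\Lambda},\ 2\Lambda(\eta+\chi)\Bigr\}.
\]
\item[(b)] \emph{Separated components.} Suppose either that $X\sim N(0,I_p)$ and $\Delta\ge C_0\sigma\sqrt{\log(1/\pi_0)}$, or that $X$ is log-concave and $\Delta\ge C_0\sigma\pi_0^{-3/2}$. Suppose that $\eta\le\pi_0^{3/2}/C_0$ and $\chi\le\pi_0/C_0$. With probability at least $1-\delta$, for all starts with $r(b^0)\le c_1\sigma$, all $t\ge0$ and all $k$, the iterates are well defined and
\[
\|b_k^t-b_k^\star\|\le2^{-t}r(b^0)+\frac{C\sigma}{\pi_k^\star}\bigl(\sqrt{V_k}\,\eta+\chi\bigr),
\]
with $V_k$ as in \eqref{eq:new}.
\end{enumerate}
\end{theorem}

The statistical term in part (b) cannot be improved, even by an estimator that knows everything except one slope.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $X\sim N(0,I_p)$ and $\delta\le1/8$. Fix an index $k$, weights $\pi_l^\star$, and slopes $b_l^\star$ with $\Delta\ge2\sigma$. For a small absolute constant $c>0$, put
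\[
s=c\sigma\,\frac{\sqrt{V_k}}{\pi_k^\star}\sqrt{\frac{p+\log(1/\delta)}n},
\]
and suppose that $s\le\sigma$. There are error laws satisfying Assumption~\ref{ass:A} such that
\[
\inf_{\widehat b}\ \sup_{\|b-b_k^\star\|\le s}\PP_b\bigl(\|\widehat b-b\|\ge s/4\bigr)\ge\delta .
\]
Here $\PP_b$ is the law of the sample when the $k$th slope is replaced by $b$ and nothing else is changed.
\end{theorem}

For uncorrupted data, the upper and lower bounds agree up to a constant whenever $p+\log(1/\delta)\ge\log(1/\pi_0)$. The events in Theorem~\ref{thm:main} are uniform over starts, so a start may be computed from the same data. We give two ways of doing this, both with $n_{\rm o}=0$.

\begin{corollary}[Labelled-data accuracy from a wide basin]\label{cor:two}
Assume the conditions of Theorem~\ref{thm:gem}, including the one on the start, with $c=c(K,\rho,\nu)$ small enough. Assume also the conditions on $X$, $\Delta$ and $\eta$ in Theorem~\ref{thm:main}(b). If $T_1\ge\log_2(\Delta/\sigma)$ and $T_2\ge\log_2n$, then with probability at least $1-2\delta$ the output of Algorithm~\ref{alg} satisfies
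\[
\|\widehat b_k-b_k^\star\|\le C\sigma\sqrt{\frac{p+L_\delta}{n\pi_k^\star}}\qquad\text{for all }k .
\]
\end{corollary}

\begin{corollary}[A global guarantee, and recovery of weights and scales]\label{cor:global}
Let Assumption~\ref{ass:A} hold with $\|b_k^\star\|\le B$ for all $k$. Regard $m$, $\pi_0$, $K$, $B/\sigma$ and a lower bound for $\Delta/\sigma$ as fixed and known, and let $C$ depend on them. Let $n\ge C\{p+\log(1/\delta)\}$.
\begin{enumerate}
\item[(i)] Let $X\sim N(0,I_p)$. One $p\times p$ eigendecomposition and a search over at most $C$ candidates produce a start for which, with probability at least $1-2\delta$ and after relabelling, $r(b^t)\le C\sigma\eta$ for all $t\ge\log_2\log_2n$.
\item[(ii)] Let $X$ be log-concave, and let the errors have densities $f(\cdot;\alpha_k^\star)$ with $\alpha_k^\star$ in a fixed interval $[\alpha_{\min},\alpha_{\max}]$. Take $\sigma=C_\beta\alpha_{\max}$ with $C_\beta$ large, and let $C$ also depend on $\beta,\alpha_{\min},\alpha_{\max}$. From any start allowed in Theorem~\ref{thm:main}(a), $O(\log\log n)$ corrections yield an estimate of the whole parameter with $\|\widehat\theta-\theta^\star\|\le C\eta$, with probability at least $1-\delta$.
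\end{enumerate}
\end{corollary}

\begin{remark}[Comparison]
Corollary~\ref{cor:global}(ii) estimates the same parameter as \eqref{eq:old}, without the logarithm and without a contraction assumption. For balanced weights, Corollary~\ref{cor:two} improves the error bound of \citet{KC} by a factor $\sqrt m$, allows heavy tails and reuses one sample. Its minimum sample size is larger, of order $m^3p$ against $m^2p$, up to logarithms.
\end{remark}

\begin{remark}[Intercepts, covariance and numerical error]
The proof of Theorem~\ref{thm:main} uses the condition on $|\epsilon|$ only through $|\varphi_k|\ge2/5$. This is unaffected by shifts, so the components may have arbitrary unknown intercepts. The update commutes with invertible linear maps of $X$, so an unknown covariance $\Sigma$ is allowed if slopes are measured in the norm $\|\Sigma^{1/2}\cdot\|$. If each update is computed with error at most $a_n$, the recursions \eqref{eq:reca} and \eqref{eq:recb} hold with $\chi+a_n/\sigma$ in place of $\chi$, and so does the theorem.
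\end{remark}

The proofs are given in Appendices~\ref{app:nolog}--\ref{app:cor}.

\section{Conclusions}\label{sec:concl}

Under heavy tails, the log-truncated GEM algorithm brings well-separated slopes from a wide basin to the noise level, but it can stop at a nonzero bias. The correction step removes that bias for every error law. For separated components and a Gaussian design it attains the minimax rate.

The results have limits. Independence of the errors and the design is used throughout, and corrupted covariates are not covered. The number of components and the bounds $\sigma$ and $\pi_0$ are taken as known. Apart from Corollary~\ref{cor:global}(i), the guarantees are local. The lower bound on $\lambda$ in Lemma~\ref{lem:design} comes from compactness and is not explicit. We do not claim that the sample-size thresholds or the corruption term are optimal, and we have not studied the method numerically.

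\appendix

\section{Concentration inequalities}\label{app:conc}

We write $P_n$ and $P$ for sample and population means, and $\|W\|_{\psi_1}=\inf\{s>0:\E e^{|W|/s}\le2\}$. Unnumbered constants may change from line to line. Standard facts about nets, sub-Gaussian vectors and VC classes can be found in \citet{Ver}.

\begin{lemma}\label{lem:subset}
Let $\xi_1,\dots,\xi_n$ be independent $K$-sub-Gaussian vectors in $\R^d$ and let $y\ge1$. With probability at least $1-e^{-y}$, for all unit $u$, all $s\in(0,n]$, all index sets $S$ with $|S|\le s$ and all $T>0$,
\begin{align}
\sum_{j\in S}(u^\top\xi_j)^2&\le C\{s\log(en/s)+d+y\},\label{eq:sub1}\\
\sum_{j=1}^n(u^\top\xi_j)^2\one\{|u^\top\xi_j|>T\}&\le C(ne^{-cT^2}+d+y).\label{eq:sub2}
\end{align}
The constants depend only on $K$.
\end{lemma}

\begin{proof}
For fixed $u$ and $|S|=s$, the sum in \eqref{eq:sub1} exceeds $K^2z$ with probability at most $2^se^{-z}$. Take a union bound over a $1/4$-net of the sphere, over the at most $(en/s)^s$ sets of size $s$, and over integers $s\ge1$ with weights $2^{-s}$. Since $s\log(en/s)$ increases on $(0,n]$, this gives \eqref{eq:sub1}.

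Let the sum in \eqref{eq:sub2} have value $M$ and $s\ge1$ nonzero terms. Then $sT^2\le M\le C\{s\log(en/s)+d+y\}$. If $C\log(en/s)\le T^2/2$, then $M\le2C(d+y)$. Otherwise $s\le en\,e^{-T^2/(2C)}$, and we use $s\log(en/s)\le2\sqrt{ens}$.
\end{proof}

\begin{lemma}\label{lem:bern}
If $\|W\|_{\psi_1}\le R$ and $\E W^2\le R^2s^2$ with $0<s\le1$, then with probability at least $1-2e^{-y}$,
\[
|(P_n-P)W|\le CR\bigl\{s\sqrt{y/n}+\log(e/s)\,y/n\bigr\}.
\]
\end{lemma}

\begin{proof}
Take $R=1$ and $T=4\log(e/s)$, so that $\PP(|W|>T)\le s^4$. For integers $q\ge2$,
\[
\E|W|^q\le T^{q-2}s^2+(\E W^{2q})^{1/2}s^2\le Cq!\,s^2T^{q-2}.
\]
The claim is now Bernstein's inequality in its moment form \citep[Theorem~2.10]{BLM}.
\end{proof}

\begin{lemma}\label{lem:unif}
Let $O$ be an observation containing a $K$-sub-Gaussian vector $X\in\R^p$, and let $U=U(O)\ge1$ satisfy $\|U\|_{\psi_1}\le R$. Let $\mathcal T$ be a set of tuples $\vartheta=(\vartheta_1,\dots,\vartheta_J)\in(\R^{p+1})^J$ of norm at most $R$. Put $z_\vartheta=(\tX^\top\vartheta_1,\dots,\tX^\top\vartheta_J)$ and $Q_\vartheta=U+\|z_\vartheta\|^2$. Suppose that real functions $F_\vartheta(O)$ satisfy
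\[
|F_\vartheta|\le RQ_\vartheta,\qquad|F_\vartheta-F_{\vartheta'}|\le R(Q_\vartheta+Q_{\vartheta'})^2\|z_\vartheta-z_{\vartheta'}\| .
\]
If $y\ge1$ and $\gamma=\sqrt{(p+y)/n}\le1/2$, then $\sup_{\mathcal T}|(P_n-P)F_\vartheta|\le C\gamma$ with probability at least $1-e^{-y}$, where $C=C(K,J,R)$.
\end{lemma}

\begin{proof}
We have $\|F_\vartheta\|_{\psi_1}\le C$, and H\"older's inequality gives $\|F_\vartheta-F_{\vartheta'}\|_{L^2}\le C\|\vartheta-\vartheta'\|$. Take $2^{-s}$-nets $\mathcal T_s\subset\mathcal T$ for $0\le s\le s_*=\lceil6\log_2(1/\gamma)\rceil$, with $\log|\mathcal T_s|\le Cp(s+1)$. Link each point of $\mathcal T_s$ to a nearest point of $\mathcal T_{s-1}$. Apply Lemma~\ref{lem:bern} to the points of $\mathcal T_0$ and to all links, with confidence parameter $C(p+y)(s+1)$ at level $s$. With probability at least $1-e^{-y}/2$,
\[
\max_{\mathcal T_{s_*}}|(P_n-P)F_\vartheta|\le C\sum_{s=0}^{s_*}\bigl\{2^{-s}\sqrt{s+1}\,\gamma+(s+1)^2\gamma^2\bigr\}\le C\gamma .
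\]

It remains to compare points with $\|\vartheta-\vartheta'\|\le\gamma^6$. Their population means differ by at most $C\gamma^6$. With probability at least $1-e^{-y}/2$, \eqref{eq:sub1} holds for both $\tX$ and $\sqrt U$. On that event $P_n(Q_\vartheta+Q_{\vartheta'})\le C$ and $P_n\|z_\vartheta-z_{\vartheta'}\|\le C\gamma^6$. The observations with $Q_\vartheta+Q_{\vartheta'}\le\gamma^{-2}$ therefore contribute at most $C\gamma^2$ to $P_n|F_\vartheta-F_{\vartheta'}|$. There are at most $C\gamma^2n$ other observations. By \eqref{eq:sub1} and the envelope bound, they contribute at most $C\gamma^2\log(e/\gamma)\le C\gamma$.
\end{proof}

\section{Proof of Lemma~\ref{lem:design}}\label{app:design}

For $\gamma=(\gamma_1,\dots,\gamma_m)\in(\mathbb C^{p+1})^m$ and $v_l=\omega b_l^\star$, the quadratic form of $G(\omega)$ is
\begin{equation}\label{eq:form}
\E\Bigl|\sum_l(\tX^\top\gamma_l)e^{\ii v_l^\top X}\Bigr|^2 .
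\end{equation}
The sum is a real-analytic function of $X$. If it vanishes on a set of positive Lebesgue measure, it vanishes everywhere. Its terms have Fourier transforms supported at distinct points, so then $\gamma=0$. This proves $\lambda>0$ when $X$ has a density.

Now let $X$ be log-concave. We use two facts. Marginals of log-concave functions are log-concave, by Pr\'ekopa's theorem. Every log-concave density on $\R^q$ with mean zero and identity covariance is at most $C_qe^{-c_q\|x\|}$ \citep{KS}. These imply the following statement.
\begin{itemize}
\item[$(*)$] For unit vectors $u\in\R^{p+1}$ and $v\in\R^p$, the probability measure $S\mapsto\E[(u^\top\tX)^2\one\{v^\top X\in S\}]$ on $\R$ has a density $\mu$ whose total variation is at most an absolute constant.
\end{itemize}
Indeed, only a projection of $X$ of dimension at most two is involved. The squares of the positive and negative parts of an affine function are log-concave. Hence $\mu$ is a sum of two log-concave functions, each bounded by an absolute constant because of the exponential envelope. Each is unimodal, so its variation is at most twice its supremum.

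Integration by parts in $(*)$ gives $|u^\top H(v)u|\le C/\|v\|$ for all $v\ne0$. The real and imaginary parts of $H(v)$ are symmetric, so $\|H(v)\|\le C/\|v\|$.

Finally, suppose that the uniform lower bound on $\lambda$ fails. Then \eqref{eq:form} tends to zero along a sequence of log-concave designs, unit vectors $\gamma$, and frequencies $v_l$ whose mutual distances are bounded below. Projecting onto the span of the $v_l$ and of the real and imaginary parts of the last $p$ coordinates of the $\gamma_l$, we may assume that the dimension is fixed and at most $3m$. Pass to a subsequence along which $\gamma$ converges, the design converges weakly, and each $v_l-v_k$ converges or tends to infinity. By the envelope, the limit design has a density and second moments are uniformly integrable.

Group together indices whose differences converge. Cross terms between groups tend to zero because $\|H(v)\|\le C/\|v\|$. So the nonnegative form of each group tends to zero. It depends on the frequencies only through their differences, and its limit is a form \eqref{eq:form} with distinct frequencies and a design that has a density. By the first paragraph the limit of $\gamma$ is zero, a contradiction. \qed

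\section{Proof of Proposition~\ref{prop:bias}}\label{app:bias}

We first record a deterministic bound on the responsibilities. From here on, $d_l=b_l^\star-b_l$ and $D_l=|X^\top(b_Z^\star-b_l^\star)|$.

\begin{lemma}\label{lem:resp}
Let all weights be at least $\pi_0$ and all scales lie in $[1/\rho,\rho]$. There is $C_1=C_1(\rho)\ge2$ such that, for $l\ne Z$ and $\tau\ge\max\{1,|X^\top d_Z|,|X^\top d_l|\}$,
\[
D_l\ge C_1(|\epsilon|+\tau)\quad\Longrightarrow\quad(1+D_l)\,w_l(X,Y;\theta)\le e^{-\tau}/\pi_0 .
\]
\end{lemma}

\begin{proof}
Take $C_1\ge4\rho^2$. Then $|Y-X^\top b_Z|/\alpha_Z\le D_l/(4\rho)$ and $|Y-X^\top b_l|/\alpha_l\ge D_l/(2\rho)$. Since $\psi\ge\log2$ on $[1,\infty)$, it follows that $w_l\le(\rho^2/\pi_0)2^{1-D_l/(4\rho)}$. For large $C_1$ and $D_l\ge C_1$, this is at most $e^{-D_l/C_1}/\{\pi_0(1+D_l)\}$, and $D_l/C_1\ge\tau$.
\end{proof}

Suppose that three consecutive iterates have $r(b)\le s$, where $s=c\Delta^{-1}\log\Delta\le1$.

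\emph{Step 1: both scales equal $\alpha_{\max}$.} Consider the event $\{Z=k,\ 1\le|X|\le2,\ 4\le|\epsilon|\le\sqrt\Delta\}$. On it, Lemma~\ref{lem:resp} with $\tau=\sqrt\Delta$ gives $w_k^{(t-1)}\ge1/2$ for large $\Delta$, and $|Y-Xb_k^{(t)}|\ge|\epsilon|/2$. At $\alpha=\alpha_{\max}$, the function \eqref{eq:scale} that defines $\alpha_k^{(t)}$ is thus at least $n(P_nW-1)$. Here $W$ equals $u\psi(u)/2$ with $u=|\epsilon|/(2\alpha_{\max})$ on the event, and zero elsewhere. Since $\E|\epsilon|=\infty$, we have $\E W>2$ for large $\Delta$. By the strong law, $\alpha_1^{(t)}=\alpha_2^{(t)}=\alpha_{\max}=:\alpha$ for all large $n$.

\emph{Step 2: the regression step cannot be stationary.} The point $b_1^+=b_1^{(t+1)}$ is interior, so $P_n[w_1X\psi\{(Y-Xb_1^+)/\alpha\}]=0$. The integrand is continuous in the parameters, which range over a compact set, and it has an integrable envelope. By the uniform strong law it suffices to show that its mean is positive on that set. By \eqref{eq:psi} and $\E X=0$,
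\[
\bigl|\E[\one\{Z=1\}X\psi\{(Y-Xb_1^+)/\alpha\}]\bigr|\le s/\alpha .
\]
So for small $c$ it is enough to prove that, uniformly over these parameters,
\begin{equation}\label{eq:limit}
\frac\Delta{\log\Delta}\,\E\Bigl[(w_1-\one\{Z=1\})X\psi\Bigl(\frac{Y-Xb_1^+}\alpha\Bigr)\Bigr]\longrightarrow\frac\beta\pi\qquad(\Delta\to\infty).
\end{equation}

Fix any sequence of such parameters, and let $\mathcal E=\{|\epsilon|>\log\Delta,\ \Delta|X|\le8C_1|\epsilon|\}$. Use Lemma~\ref{lem:resp} with $\tau=3\log\Delta+|X|$. Where its hypothesis holds, the integrand is at most $C\Delta^{-3}|X|$ in absolute value. Where it fails and $\mathcal E$ does not occur, $|\epsilon|\le\log\Delta$ and $\Delta|X|\le8C_1\log\Delta$. Hence $\mathcal E^c$ contributes $O(\Delta^{-2}\log^3\Delta)$ to the expectation.

On $\mathcal E$, write $X=x$ and $\epsilon=\Delta y$. The density of $y$, multiplied by $\Delta$, increases to $1/(\pi y^2)$. Also $|Y-Xb_1^+|\le C|\epsilon|$ there. The normalized integrand is therefore dominated by the integrable function
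\[
C|x|e^{-x^2/2}\,\one\{|x|\le8C_1|y|\}\,y^{-2}\log(3+|y|).
\]
Almost everywhere, $w_1$ tends to the indicator that the first true line is the nearer one, and $\psi/\log\Delta$ tends to $\beta$ times the sign of the residual. For $x>0$, the components $Z=1$ and $Z=2$ thus give
\[
\beta x\int_{-\infty}^{-x/2}\frac{dy}{\pi y^2}=\frac{2\beta}\pi,\qquad
\beta x\int_{x/2}^\infty\frac{\sign(y-x)}{\pi y^2}\,dy=0 .
\]
The case $x<0$ gives the same values. Averaging over $Z$ and $X$ proves \eqref{eq:limit}. \qed

\section{Proof of Theorem~\ref{thm:nolog}}\label{app:nolog}

Let $u\in\R^{d_\theta}$ be a unit vector with weight, slope and scale parts $u_k^\pi,u_k^b,u_k^\alpha$, and put $u_m^\pi=-\sum_{k<m}u_k^\pi$. Then $u^\top\nabla_{\theta'}(\bar Q_n-\bar Q)(\theta'\mid\theta)=(P_n-P)F$, where
\[
F=\sum_kw_k(X,Y;\theta)\Bigl[\frac{u_k^\pi}{\pi_k'}+\frac{X^\top u_k^b}{\alpha_k'}\psi(y_k)+\frac{u_k^\alpha}{\alpha_k'}\{y_k\psi(y_k)-1\}\Bigr],\qquad y_k=\frac{Y-X^\top b_k'}{\alpha_k'} .
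\]
This is a function of $Y$ and of the vector $z$ that lists $X^\top b_k$, $X^\top b_k'$, $X^\top u_k^b$ and the scalar parameters. Each of these $O(m)$ entries is the inner product of $\tX$ with a bounded vector, and the possible values of $z$ lie in a convex set on which the weights and scales obey the constraints.

Put $U=1+|Y|\log(2+|Y|)$ and $Q=U+\|z\|^2$. By \eqref{eq:psi}, $A(x)\ge cx\log(2+x)-C$. So $|\epsilon|\log(2+|\epsilon|)$ is sub-exponential, and $\|U\|_{\psi_1}\le C$. Again by \eqref{eq:psi}, each square bracket and its gradient in $z$ are bounded by $CQ$. The same is true of the gradient of each $\log\{\pi_lf(Y-X^\top b_l;\alpha_l)\}$, and hence of the gradient of $w_k$. Thus $|F|\le CQ$ and $\|\nabla_zF\|\le CQ^2$. Lemma~\ref{lem:unif} with $y=\log(e/\delta)$ gives, with probability at least $1-\delta$,
\[
\sup_{\theta,\theta'\in\mathbb B}\|\nabla_{\theta'}(\bar Q_n-\bar Q)(\theta'\mid\theta)\|\le C\sqrt{\{d_\theta+\log(1/\delta)\}/n}.
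\]
We finish as \citet{ZH} do. With $v=M_n(\theta)-M(\theta)$, strong concavity and the first-order conditions at the two maximizers give
\[
\lambda_0\|v\|^2\le v^\top\{\nabla\bar Q(M(\theta)\mid\theta)-\nabla\bar Q(M_n(\theta)\mid\theta)\}\le v^\top\nabla(\bar Q_n-\bar Q)(M_n(\theta)\mid\theta).
\]
The Cauchy--Schwarz inequality completes the proof. \qed

\section{Proof of Theorem~\ref{thm:gem}}\label{app:gem}

Rescale so that $\sigma=1$. By $(*)$, every unit projection of $X$ has a density bounded by an absolute constant. Fix a component $k$. The \emph{rivals} of an observation are all $l\ne k$ if $Z=k$, and the single index $k$ if $Z\ne k$. Put $W=\min_{l\text{ rival}}D_l-C_1|\epsilon|$.

\emph{Step 1: the event.} With probability at least $1-\delta$, the following statements hold for all $k$. Each is obtained with confidence parameter $y=CL_\delta$, which absorbs the union bound over $k$.
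\begin{enumerate}
\item[(E1)] Inequalities \eqref{eq:sub1} and \eqref{eq:sub2} hold for the $X_j$, with $d+y$ replaced by $n\eta^2$.
\item[(E2)] For all real $z$, $\#\{j:W_j\le z\}\le C\{n\PP(W\le z)+L_\delta\}$.
\item[(E3)] For all $1\le s\le n$ and $|S|\le s$, $\{\sum_{j\in S}\log^2(1+|\epsilon_j|)\}^{1/2}\le C\{\sqrt s\log(en/s)+L_\delta\}$.
\item[(E4)] For all $\alpha\in[1/\rho,\rho]$, $\|P_n\one\{Z=k\}\psi(\epsilon/\alpha)X\|\le C\sqrt{\pi_k^\star}\,\eta$.
\item[(E5)] For every unit $u$, at least $n\pi_k^\star/4$ observations have $Z_j=k$, $|\epsilon_j|\le1$ and $|u^\top X_j|\ge c_2$, where $c_2>0$ is absolute.
\end{enumerate}

For (E2), note that $W$ has no atoms. Apply $\PP\{\mathrm{Bin}(n,q)\ge6nq\}\le2^{-6nq}$ at the quantiles of $W$ of levels $q=2^iy/n<1$, $i\ge0$, and use monotonicity between them.

For (E3), the tail condition gives a coupling $\log(1+|\epsilon_j|)\le\log2+E_j/\nu$ with independent standard exponential variables $E_j$, also conditionally on the labels. A $1$-Lipschitz function of such variables exceeds its mean by $z$ with probability at most $Ce^{-z/C}$ \citep{BL}. For an integer $s$ and $T=\log(n/s)$, we have $\|(E_j)_{j\in S}\|\le\sqrt s\,T+\|((E_j-T)_+)_{j\le n}\|$. The last norm has mean at most $\sqrt{2s}$. Take $z=C(\sqrt s+y)$ and sum the failure probabilities over $s$.

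For (E4), component $k$ has at most $2n\pi_k^\star$ observations by Chernoff's bound. The preceding argument, applied within the component, bounds the norm of $(\psi(\epsilon_j))_{Z_j=k}$ by $C(\sqrt{n\pi_k^\star}+L_\delta)\le C\sqrt{n\pi_k^\star}$. Write $\psi(\epsilon/\alpha)=\psi(\epsilon)+\int_1^\alpha\partial_a\psi(\epsilon/a)\,da$, where $|\partial_a\psi(\epsilon/a)|\le2\rho$. For fixed coefficients $g_j$, the $L^y$ norm of $\|\sum_jg_jX_j\|$ is at most $C\|g\|\sqrt{p+y}$. Condition on the labels and errors, and apply the inequalities of Minkowski and Markov.

For (E5), at least $n\pi_k^\star/2$ observations have $Z_j=k$ and $|\epsilon_j|\le1$. Choose $c_2$ with $\PP(|u^\top X|<c_2)\le1/4$. Slabs have VC dimension $O(p)$, so their frequencies among these observations are uniformly within $C\eta/\sqrt{\pi_k^\star}\le1/4$ of their probabilities.

The rest of the proof is deterministic. Take any $\theta\in\Omega$ with $r=r(b)\le c\pi_0\Delta/L_1^3$, and define
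\[
x=\Delta^{-\nu}+\frac r\Delta+\frac{L_\delta^2}n+m\eta^2\min(r,1)^2,\qquad h=\log\frac{e^3}x,\qquad\tau=C_2h(1+r),
\]
with $C_2\ge3$ a large constant. The function $\Phi(z)=z\log^3(e^3/z)$ is increasing and concave on $[0,1]$, and hence subadditive. By \eqref{eq:gemcond}, both $x$ and $m\eta^2$ are at most $4c\pi_0/L_1^3$. So $\Phi(x)/\pi_0$, $\Phi(m\eta^2)/\pi_0$ and $\eta/\sqrt{\pi_0}$ tend to zero with $c$, uniformly in everything else. In particular we may assume $x\le\pi_0$.

\emph{Step 2: few observations are ambiguous.} Let $S$ be the set of $j$ for which $W_j\le C_1\tau$, or $|X_j^\top d_l|>\tau$ for some $l$. By \eqref{eq:sub2} with $T=\tau/r\ge C_2h$,
\begin{equation}\label{eq:large}
\sum_l\sum_j\frac{(X_j^\top d_l)^2}{\tau^2}\one\{|X_j^\top d_l|>\tau\}\le Cmn\,\frac{r^2}{\tau^2}(x^2+\eta^2)\le Cnx .
\end{equation}
The tail condition gives $\E\{\min(1,|\epsilon|/\Delta)\mid Z\}\le\Delta^{-\nu}(1+\log\Delta)\le Cxh$, and $\tau/\Delta\le C_2xh$. The density bound and a union over rivals yield $\PP(W\le C_1\tau)\le C(1+m\pi_k^\star)xh$. Hence, by (E2) and \eqref{eq:large},
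\[
|S|\le s:=C_3n(\pi_k^\star/\pi_0)xh\le n\pi_k^\star/8,
\]
where $C_3\ge1$ and the last inequality holds for small $c$. Also $s\ge nx\ge L_\delta^2$ and $\log(en/s)\le h$.

\emph{Step 3: the score at the truth.} Put $R_j=Y_j-X_j^\top b_k^\star$ and $g_j=(w_{kj}-\one\{Z_j=k\})\psi(R_j/\alpha_k)$. If $j\notin S$, then $|R_j|\le2D_l$ for each rival $l$, and Lemma~\ref{lem:resp} gives
\begin{equation}\label{eq:clear}
|w_{kj}-\one\{Z_j=k\}|+|g_j|\le Ce^{-\tau}/\pi_0^2\le Cx .
\end{equation}
For any $j$, put $\tau_j=\tau+|X_j^\top d_k|+|X_j^\top d_{Z_j}|$. We claim that
\[
|g_j|\le C\log(2+|\epsilon_j|+\tau_j)\le C\Bigl\{\log(2+\tau)+\log(1+|\epsilon_j|)+\frac{|X_j^\top d_k|+|X_j^\top d_{Z_j}|}\tau\Bigr\}.
\]
This is immediate if $Z_j=k$. Otherwise, either Lemma~\ref{lem:resp} applies with $\tau_j$ and gives $|g_j|\le C$, or $|R_j|\le C(|\epsilon_j|+\tau_j)$.

By the claim, (E3) and \eqref{eq:large}, we have $\|(g_j)_{j\in S}\|\le C\sqrt s\,h\log(2+r)$. By (E1), the matrix with rows $X_j$, $j\in S$, has norm at most $C(\sqrt{sh}+\sqrt n\,\eta)$, and the full design has norm at most $C\sqrt n$. Moreover $sh^2/n=C_3\pi_k^\star\Phi(x)/\pi_0\le\pi_k^\star$. Combining these bounds with \eqref{eq:clear} and (E4),
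\begin{equation}\label{eq:score}
\Bigl\|\frac1{n\pi_k^\star}\sum_jw_{kj}\psi(R_j/\alpha_k)X_j\Bigr\|\le C\log(2+r)\Bigl\{\frac{\Phi(x)}{\pi_0}+\frac\eta{\sqrt{\pi_0}}\Bigr\}.
\end{equation}

\emph{Step 4: curvature.} Let $b_k^+$ solve \eqref{eq:M} and put $v=b_k^+-b_k^\star$. Since $b_k^\star$ is feasible, the first-order condition gives
\[
\sum_jw_{kj}\Bigl\{\psi\Bigl(\frac{R_j}{\alpha_k}\Bigr)-\psi\Bigl(\frac{R_j-X_j^\top v}{\alpha_k}\Bigr)\Bigr\}X_j^\top v\le\sum_jw_{kj}\psi\Bigl(\frac{R_j}{\alpha_k}\Bigr)X_j^\top v .
\]
All terms on the left are nonnegative. At least $n\pi_k^\star/8$ of the observations in (E5) lie outside $S$, and they have $w_{kj}\ge1/2$ by \eqref{eq:clear}. Since $\psi'(u)\ge1/(1+|u|)$, each of them contributes at least $\|v\|\log(1+\|v\|)/C$. By \eqref{eq:score}, $r^+=r(b^+)$ satisfies
\begin{equation}\label{eq:logrec}
\log(1+r^+)\le C\log(2+r)\Bigl\{\frac{\Phi(x)}{\pi_0}+\frac\eta{\sqrt{\pi_0}}\Bigr\}\le\frac14\log(2+r),
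\end{equation}
provided $c_*$ is small.

\emph{Step 5: iteration.} If $r\ge1$, then $r^+\le(2+r)^{1/4}-1\le(1+r)/4\le r/2$. If $r<1$, then $r^+\le3^{1/4}-1<1$, so $r^+\le2\log(1+r^+)$. In that case subadditivity gives
\[
\Phi(x)\le2\Phi(\Delta^{-\nu})+\Phi(L_\delta^2/n)+Cr\,\Phi(m\eta^2).
\]
Here $\Phi(L_\delta^2/n)\le C(L_\delta^2/n)^{3/4}\le C\sqrt{\pi_0}\,\eta$, because $n\ge L_\delta^4/\pi_0^2$. Thus in both cases
\[
r^+\le r/2+C\eta/\sqrt{\pi_0}+C\Phi(\Delta^{-\nu})/\pi_0 .
\]
By \eqref{eq:gemcond} the basin has radius at least $1$, and $r^+\le\max(r,1)$, so the iterates remain in it. Summing the recursion and using $\Phi(\Delta^{-\nu})\le C\Delta^{-\nu}\log^3\Delta$ proves \eqref{eq:gembound}. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Rescale so that $\sigma=1$; then $\mathcal W\subset[1/4,1/2]$. Sample means $P_n$ refer to the uncorrupted data.

\subsection{The error of one step}

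Let $\xi(\omega)=e^{\ii\omega Y}-\E(e^{\ii\omega Y}\mid X)$ and $H_n(v)=P_n\tX\tX^\top e^{\ii v^\top X}$. Apply Lemma~\ref{lem:unif}, with $U=1$, to the real and imaginary parts of
\[
(u_1^\top\tX)(u_2^\top\tX)e^{\ii v^\top X}g,\qquad\|u_1\|,\|u_2\|,\|v\|\le1,
\]
where $g$ is $e^{\ii\omega X^\top(b_l^\star-b_k^\star)}$ or $e^{-\ii\omega X^\top b_k^\star}\xi(\omega)$. There are at most $C\pi_0^{-3}$ choices of $g$, and $|g|\le2$. So with probability at least $1-\delta/2$, for all $\omega\in\mathcal W$, all $k,l$ and all $\|v\|\le1$,
\begin{gather}
\|(H_n-H)(\omega(b_l^\star-b_k^\star)+v)\|\le C\eta,\label{eq:H}\\
\|P_n\tX\tX^\top e^{\ii(v-\omega b_k^\star)^\top X}\xi(\omega)\|\le C\eta,\label{eq:xi}
\end{gather}
and \eqref{eq:sub1} holds for $\tX$ with $d+y\le Cn\eta^2$. We work on this event. Bounded third moments also give $\|H(v)-H(v')\|\le C\|v-v'\|$.

Fix $\omega$ and slopes with $r=r(b)\le1$, and recall that $d_l=b_l^\star-b_l$. For a solution of \eqref{eq:LS}, define the coefficient errors
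\[
z_l=(z_l',z_l'')=(\widehat a_l-a_l,\ \widehat c_l-\ii\omega a_ld_l)\in\mathbb C\times\mathbb C^p .
\]
By \eqref{eq:cf}, the normal equations are
\begin{equation}\label{eq:normal}
\sum_lH_n(\omega(b_l-b_k))z_l=q_k+\Xi_k+o_k,\qquad k=1,\dots,m,
\end{equation}
where the three terms on the right are as follows.

The linearization remainder is
\begin{align}
q_k&=\sum_la_lP_n\bigl[\tX e^{\ii\omega X^\top(b_l-b_k)}(e^{\ii\omega X^\top d_l}-1-\ii\omega X^\top d_l)\bigr]\notag\\
&=\sum_la_l\int_0^1\bigl\{H_n(\omega(b_l-b_k+sd_l))-H_n(\omega(b_l-b_k))\bigr\}\,ds\ \binom{0}{\ii\omega d_l}.\label{eq:q}
\end{align}
Every argument of $H_n$ here is within $r$ of $\omega(b_l^\star-b_k^\star)$. So by \eqref{eq:H}, the $l$th term has norm at most $C\pi_l^\star(\|d_l\|+\eta)\|d_l\|$.

The noise term is $\Xi_k=P_n\tX e^{-\ii\omega X^\top b_k}\xi(\omega)$. Write $\Xi_k^\star$ for its value at $b_k=b_k^\star$. The vector $\Xi_k$ is the first column of a matrix in \eqref{eq:xi}, and its derivative in $b_k$ is $-\ii\omega$ times the other columns. Hence
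\begin{equation}\label{eq:Xi}
\|\Xi_k^\star\|\le C\eta,\qquad\|\Xi_k-\Xi_k^\star\|\le C\eta r .
\end{equation}

The term $o_k$ comes from the overwritten responses. Each of them changes $e^{\ii\omega Y_j}$ by at most $2$. By the Cauchy--Schwarz inequality and \eqref{eq:sub1},
\begin{equation}\label{eq:o}
\|o_k\|\le C(\chi+\sqrt\chi\,\eta).
\end{equation}

Finally, \eqref{eq:update} can be rewritten as
\begin{equation}\label{eq:step}
b_k^+-b_k^\star=\frac1N\sum_{\omega\in\mathcal W}\im\frac{z_k''-\ii\omega z_k'd_k}{\omega\widehat a_k}.
\end{equation}
By \eqref{eq:phi}, $|\widehat a_k|\ge\pi_k^\star/5$ whenever $\|z_k\|\le\pi_k^\star/5$.

\subsection{Proof of part (a)}

Let $r\le1/(4\Lambda)$. The matrix in \eqref{eq:normal} differs from $G(\omega)$ by at most $Cm(\eta+r)$ in norm. For large $C_0$ this is at most $\lambda/2$, because $m\pi_0\le1$. So the solution is unique, and
\[
\max_k\|z_k\|\le C\sqrt m\,\lambda^{-1}(r^2+\eta+\chi)\le\pi_0/5 .
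\]
For large $C_0$, \eqref{eq:step} then gives
\begin{equation}\label{eq:reca}
r(b^+)\le\Lambda(r^2+\eta+\chi).
\end{equation}
Put $u_t=2\Lambda r(b^t)$ and $u_*=4\Lambda^2(\eta+\chi)$. Both $u_0$ and $u_*$ are at most $1/2$, and \eqref{eq:reca} implies $u_{t+1}\le\max(u_t^2,u_*)$. By induction, $u_t\le\max(2^{-2^t},u_*)\le1/2$ for all $t$. \qed

\subsection{Proof of part (b)}

\emph{Step 1: the equations decouple.} We may assume $\Delta\ge8$, so that $\pi_0\le V_k\le1$. Put $\zeta=C\eta+\sup_{\|v\|\ge\Delta/8}\|H(v)\|$, with $C\ge1$ as in \eqref{eq:H}. For a log-concave design, Lemma~\ref{lem:design} bounds the supremum by $C/\Delta$. For a Gaussian design, differentiating the characteristic function gives $\|H(v)\|\le(2+\|v\|^2)e^{-\|v\|^2/2}$. In both cases $\zeta/\pi_0^{3/2}$ tends to zero as $C_0\to\infty$, uniformly in $\pi_0\le1/2$. We may thus assume $\zeta\le\pi_0^{3/2}/2$, so that $m\zeta\le\sqrt{\pi_0}/2$.

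Let $r\le c_1\le1$. For $l\ne k$, the arguments of $H_n$ in \eqref{eq:normal} and \eqref{eq:q} have norm at least $\Delta/4-1\ge\Delta/8$, so those matrices have norm at most $\zeta$. Also $\|H_n(0)-I\|\le\zeta$. By \eqref{eq:normal}--\eqref{eq:o} and $\chi\le\pi_0$,
\[
\|z_k-\Xi_k^\star\|\le CR_k+\zeta\sum_l\|z_l\|,\qquad R_k:=\pi_k^\star\|d_k\|^2+\zeta r+\sqrt{\pi_0}\,\eta+\chi .
\]
Summing over $k$ and using $m\zeta\le1/2$ gives $\sum_l\|z_l\|\le C\{r^2+m\zeta r+m(\eta+\chi)\}$. Hence $\zeta\sum_l\|z_l\|\le CR_k$, and
\[
\|z_k-\Xi_k^\star\|\le CR_k,\qquad\|z_k\|\le C(R_k+\eta)\le\pi_k^\star/5 .
\]
The last inequality holds for small $c_1$ and large $C_0$.

Let $S_k(\omega)\in\mathbb C^p$ consist of the last $p$ coordinates of $\Xi_k^\star$. Then
\[
\Bigl\|\frac{z_k''-\ii\omega z_k'd_k}{\omega\widehat a_k}-\frac{S_k}{\omega a_k}\Bigr\|
\le C\Bigl\{\frac{R_k}{\pi_k^\star}+\frac{r(R_k+\eta)}{\pi_k^\star}+\frac{\eta(R_k+\eta)}{(\pi_k^\star)^2}\Bigr\}\le\frac{CR_k}{\pi_k^\star},
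\]
because $\eta\le\zeta$ and $\eta/\pi_k^\star\le\sqrt{\pi_0}$. By \eqref{eq:step},
\begin{equation}\label{eq:lin}
\|b_k^+-b_k^\star-T_k\|\le\frac{CR_k}{\pi_k^\star},\qquad T_k:=\frac1N\sum_{\omega\in\mathcal W}\im\frac{S_k(\omega)}{\omega a_k(\omega)} .
\end{equation}
The vector $T_k$ does not depend on the iterate.

\emph{Step 2: the size of $T_k$.} Define
\[
g(y)=\frac1N\sum_{\omega\in\mathcal W}\frac{e^{\ii\omega y}}{\omega\varphi_k(\omega)},\qquad \Gamma=\im g(Y-X^\top b_k^\star).
\]
Then $\pi_k^\star T_k=P_nX\{\Gamma-\E(\Gamma\mid X)\}$. By \eqref{eq:phi}, $|g|\le10$. The frequencies are equally spaced, so $|g|^2$ has period $8\pi(N-1)$. By Parseval's identity, its mean over a period is at most $100/N$.

Fix a unit $u\in\R^p$. Component $k$ contributes at most $100\pi_k^\star$ to $\E(u^\top X)^2\Gamma^2$. For $l\ne k$, let $\mu$ be the density in $(*)$ for the weight $(u^\top X)^2$ and the direction of $b_l^\star-b_k^\star$. Put $T=8\pi(N-1)/\Delta_{kl}$. On any interval of length $T$, a value of $\mu$ is at most its average plus its variation there. Hence $\sum_{i\in\mathbb Z}\mu(s+iT)\le1/T+C$ for all $s$. For every real $y$ it follows that
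\[
\int\mu(s)\,|g(\Delta_{kl}s+y)|^2\,ds\le\Bigl(\frac1T+C\Bigr)\frac{100\,T}N\le C\Bigl(\frac1N+\frac1{\Delta_{kl}}\Bigr).
\]
This bound is uniform in $y$, so we may integrate it against the error law of component $l$. Since $1/N\le\pi_k^\star$, summing over the components gives $\E(u^\top X)^2\Gamma^2\le CV_k$.

The variable $(u^\top X)\{\Gamma-\E(\Gamma\mid X)\}$ is therefore centered, with variance at most $CV_k$ and $\psi_1$-norm at most $C$. Apply Lemma~\ref{lem:bern} on a $1/2$-net of the sphere. With probability at least $1-\delta/2$, for all $k$,
\begin{equation}\label{eq:T}
\pi_k^\star\|T_k\|\le C\{\sqrt{V_k}\,\eta+\eta^2\log(e/V_k)\}\le C\sqrt{V_k}\,\eta,
\end{equation}
where the last step uses $\eta\le\pi_0^{3/2}\le V_k^{3/2}$.

\emph{Step 3: iteration.} Put $s_k=(\sqrt{V_k}\,\eta+\chi)/\pi_k^\star$, so that $s_k\le\bar s:=(\eta+\chi)/\pi_0$. By \eqref{eq:lin} and \eqref{eq:T}, there is $C_4=C_4(K)$ such that
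\begin{equation}\label{eq:recb}
\|b_k^+-b_k^\star\|\le C_4\bigl(\|d_k\|^2+\zeta r/\pi_k^\star+s_k\bigr).
\end{equation}
Take $c_1\le1/(8C_4)$. Then take $C_0$ so large that $C_4\zeta/\pi_0\le1/8$ and $C_4\bar s\le c_1/2$. It follows that $r(b^+)\le r/4+C_4\bar s\le c_1$, and so $r(b^t)\le4^{-t}r(b^0)+2C_4\bar s$.

Insert this bound in \eqref{eq:recb}. Since $\zeta\bar s\le\sqrt{\pi_0}(\eta+\chi)\le\pi_k^\star s_k$, we obtain
\[
\|b_k^{t+1}-b_k^\star\|\le\tfrac18\|b_k^t-b_k^\star\|+\tfrac18\,4^{-t}r(b^0)+Cs_k .
\]
Induction gives $\|b_k^t-b_k^\star\|\le2^{-t}r(b^0)+2Cs_k$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Take $\sigma=1$ and let $\phi$ be the $N(0,1/4)$ density. Give component $k$ the error density $\phi$. Give component $l\ne k$ the mixture of $\phi$, with weight $7/8$, and the centered Cauchy law of scale $\Delta_{kl}$, with weight $1/8$. Each law puts mass more than $3/4$ on $[-1,1]$.

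Let $P_v$ be the law of one observation when the $k$th slope is $b_k^\star+v$. We claim that
\begin{equation}\label{eq:KL}
\mathrm{KL}(P_v\,\|\,P_0)\le C(\pi_k^\star)^2\|v\|^2/V_k,\qquad\|v\|\le1 .
\end{equation}
Revealing the label cannot decrease the divergence, so it is at most $2\pi_k^\star\|v\|^2$.

For a second bound, put $V'=V_k-\pi_k^\star$, $u_l=(b_l^\star-b_k^\star)/\Delta_{kl}$ and
\[
Q(x)=\frac1{V'}\sum_{l\ne k}\frac{\pi_l^\star}{\Delta_{kl}}(u_l^\top x)^2 .
\]
Under $P_0$, the Cauchy parts show that the density of $Y-x^\top b_k^\star$ at $y$, given $X=x$, is at least
\[
\frac1C\sum_{l\ne k}\frac{\pi_l^\star/\Delta_{kl}}{1+y^2+(u_l^\top x)^2}\ge\frac{V'}{C\{1+y^2+Q(x)\}},
\]
by Jensen's inequality. Bounding the divergence by the chi-squared divergence, we get
\begin{align*}
\mathrm{KL}(P_v\,\|\,P_0)&\le\frac{C(\pi_k^\star)^2}{V'}\,\E\int\{\phi(y-X^\top v)-\phi(y)\}^2\{1+y^2+Q(X)\}\,dy\\
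&\le\frac{C(\pi_k^\star)^2}{V'}\,\E\bigl[(X^\top v)^2\{1+(X^\top v)^2+Q(X)\}\bigr]\le\frac{C(\pi_k^\star)^2\|v\|^2}{V'} .
\end{align*}
Since $\max(\pi_k^\star,V')\ge V_k/2$, the two bounds prove \eqref{eq:KL}. For $\|v\|\le s$, the divergence of the whole sample is thus at most $Cc^2\{p+\log(1/\delta)\}$.

We now use two standard testing bounds \citep[Chapter~2]{Tsy}. Suppose first that $p\le\log(1/\delta)$. Compare $v=0$ with one vector of norm $s$. For small $c$ the sample divergence $D$ is at most $\log\{1/(4\delta)\}$. By the Bretagnolle--Huber inequality, every test has maximal error probability at least $e^{-D}/4\ge\delta$.

Suppose next that $p>\log(1/\delta)$, so that $p\ge3$. The ball of radius $s$ contains $2^p$ points at mutual distances at least $s/2$. For small $c$ their sample divergences from the center are at most $(p/4)\log2$. By Fano's inequality, every test among them has maximal error probability at least $3/4-1/p>\delta$.

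In both cases, an estimate within distance less than $s/4$ identifies the true hypothesis. \qed

\section{Proofs of the corollaries}\label{app:cor}

\subsection{Proof of Corollary~\ref{cor:two}}

At $t=T_1$, each term in \eqref{eq:gembound}, divided by $\sigma$, tends to zero with $c$. So the likelihood stage ends with $r(b)\le c_1\sigma$, and Theorem~\ref{thm:main}(b) applies. We have $2^{-T_2}\le1/n\le\eta$. By \eqref{eq:gemcond}, $\sigma/\Delta\le\pi_0$, and hence $V_k\le2\pi_k^\star$. \qed

\subsection{Proof of Corollary~\ref{cor:global}}

Take $\sigma=1$ and $\omega=1/4$. By Lemma~\ref{lem:design}, $\Lambda$ is at most a constant $\bar\Lambda$ that does not depend on $p$.

(i) We combine principal Hessian directions \citep{Li} with a grid search, in the manner of \citet{YCS}. Gaussian integration by parts gives
\[
M:=\E\{\cos(\omega Y)(I-XX^\top)\}=\omega^2\sum_l\re\{a_l(\omega)\}\,e^{-\omega^2\|b_l^\star\|^2/2}\,b_l^\star b_l^{\star\top}.
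\]
This matrix has rank at most $m$, and $CM\succeq b_l^\star b_l^{\star\top}$ for each $l$, by \eqref{eq:phi}. Let $\widehat M$ be its sample version on the first half of the data. By Lemma~\ref{lem:unif}, $\|\widehat M-M\|\le C\eta$ with probability at least $1-\delta/2$. Let $\mathcal S$ be the span of the top $\min(m,p)$ eigenvectors of $\widehat M$. For a unit $u\perp\mathcal S$, Weyl's inequality gives $u^\top Mu\le2\|\widehat M-M\|$. So every $b_l^\star$ is within $C\sqrt\eta$ of $\mathcal S$.

Take an $s$-net of the set of tuples $(a_l',b_l)_{l\le m}$ with $a_l'\in\mathbb C$, $|a_l'|\le1$, $b_l\in\mathcal S$ and $\|b_l\|\le B$. Its size depends only on $m,B,s$. Select the point that minimizes the average of $|e^{\ii\omega Y}-\sum_la_l'e^{\ii\omega X^\top b_l}|^2$ on the second half. By \eqref{eq:cf}, the mean of this bounded loss is a constant plus
\[
\mathcal D=\E\Bigl|\sum_la_l'e^{\ii\omega X^\top b_l}-\sum_la_l(\omega)e^{\ii\omega X^\top b_l^\star}\Bigr|^2 .
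\]
Some point of the net has $\mathcal D\le C(s^2+\eta)$. By Hoeffding's inequality, with probability at least $1-\delta/2$ the selected point has $\mathcal D\le Cs^2+C_s\eta$.

By rotation invariance, $\mathcal D$ can be computed in dimension $2m$. Consider all configurations there with $|a_l'|\le1$, $2\pi_0/5\le|a_l|\le1$, all slopes of norm at most $B$, true slopes separated by at least the given lower bound, and $r(b)\ge1/(4\bar\Lambda)$ under every relabelling. This set is compact and $\mathcal D$ is continuous on it. Distinct exponentials are linearly independent, so $\mathcal D$ is bounded away from zero there. Choosing $s$ small, and then $\eta$ small, forces $r(b)<1/(4\bar\Lambda)$ after relabelling. Now apply Theorem~\ref{thm:main}(a).

(ii) Let $\varphi$ be the characteristic function of $f(\cdot;1)$, and let $v>0$ be the variance of that density. The function $\varphi$ is real, even and smooth, and $\varphi(2s)/\varphi(s)$ has derivative $-3vs+O(s^3)$ near zero. Choose $C_\beta$ so large that Assumption~\ref{ass:A} holds and that, for $0<s\le\omega\alpha_{\max}$, this derivative is negative and $\varphi(s)\ge1/2$. Then the map
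\[
(\pi_k,\alpha_k)\mapsto\bigl(\pi_k\varphi(\omega\alpha_k),\ \pi_k\varphi(2\omega\alpha_k)\bigr)
\]
on $[\pi_0,1]\times[\alpha_{\min},\alpha_{\max}]$ has a Lipschitz inverse: the ratio of the coordinates determines $\alpha_k$, and the first coordinate then determines $\pi_k$. Its value at the truth is $(a_k(\omega),a_k(2\omega))$, and both frequencies belong to $\mathcal W$.

For $t\ge\log_2\log_2n$, the proof of Theorem~\ref{thm:main}(a) gives $r(b^t)\le C\eta$ and $|\widehat a_k-a_k|\le C\eta$ on $\mathcal W$. Let $(\widehat\pi_k,\widehat\alpha_k)$ be a point of the rectangle whose image is nearest to $(\widehat a_k(\omega),\widehat a_k(2\omega))$. It is within $C\eta$ of $(\pi_k^\star,\alpha_k^\star)$. Normalizing the weights to sum to one changes only the constant. \qed

\end{document}
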